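# Smooth Contextual Bandits on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed contextual bandits whose mean rewards are $\beta$-Hölder with $\beta>1$, whose contexts lie on an unknown $d$-dimensional manifold of smoothness $\kappa\in[1,\beta]$, and whose gaps satisfy a margin condition with exponent $\alpha\le d/\kappa$. We show that the minimax regret is $\widetilde\Theta\big(T^{1-\frac{s(1+\alpha)}{2s+d}}\big)$, where
$$s=\min\Big\{\beta,\ \frac{d(\beta-1+\kappa)}{d+\alpha(\beta-1)}\Big\}.$$
Replacing the ambient dimension by the intrinsic one in the known Euclidean rate is therefore correct exactly when $\kappa\ge 1+\alpha\beta(\beta-1)/d$. This condition can fail for hypersurfaces with bounded condition number. The optimal rate is attained in polynomial time by an algorithm that is given neither the manifold nor $d$, $\kappa$ or $\alpha$. We also determine, up to logarithmic factors, the sample complexity of top-arm identification and the minimax excess risk of classification in this model.

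## Introduction

In the multi-armed bandit problem (Robbins 1952), a learner repeatedly selects one of $K$ arms and sees only the reward of that arm. In the contextual version, each choice is preceded by a feature vector in $\mathbb R^D$ on which the mean rewards depend. Nonparametric models leave the form of this dependence open, at the cost of regret that is nearly linear when $D$ is large.

Three kinds of structure reduce this cost. The contexts may have a low intrinsic dimension $d$, the rewards may have high smoothness $\beta$, and small gaps between arms may be rare, as measured by a margin exponent $\alpha$.

Guan and Jiang (2018) used the first. They built bandit strategies on a nearest-neighbor confidence bound that adapts to a manifold without estimating it. Reeve, Mellor and Brown (2018) combined dimension and margin, and proved that $T^{1-(1+\alpha)/(2+d)}$ is the optimal order for Lipschitz rewards. Hu, Kallus and Mao (2022) combined smoothness and margin, and obtained $T^{1-\beta(1+\alpha)/(2\beta+D)}$ for full-dimensional contexts. They noted that the nearest-neighbor approach gains from low dimension but cannot gain from higher derivatives. The optimal regret with all three kinds of structure has remained open.

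These results suggest the answer $T^{1-\beta(1+\alpha)/(2\beta+d)}$. So does regression, where the intrinsic dimension replaces the ambient one in the mean squared error even on very rough sets. We show that this answer is wrong in general, and we find the right one.

The obstruction is geometric. A manifold of smoothness $\kappa$ can have bumps of width $r$ and height $r^\kappa$. A very smooth reward with a slope in the normal direction turns each bump into a narrow spike, and that slope cannot be observed away from the bumps. Such spikes are too rare to affect the mean squared error. Under a margin condition, however, the regret is decided on a rare set.

Our algorithms follow the plan of Guan and Jiang: we attach to each arm a confidence interval computed from neighboring observations, and let the data reveal the geometry. A width shared by all contexts turns out to be unable to use smoothness beyond $\kappa$, so our width varies with the context. The main step is a sharp bound on how often it is large. We apply this bound to top-arm identification and to regret, prove matching lower bounds, and finish with classification.

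## Setup

The vectors $(x_t,Y_t^1,\dots,Y_t^K)$ are i.i.d., with $K\ge2$. The context $x_t$ has law $\mu$ with support $\mathcal X\subset\mathbb R^D$. The rewards are $Y_t^i=f_i(x_t)+\xi_t^i$, where $E[e^{\lambda\xi_t^i}\mid x_t]\le e^{\lambda^2/2}$ for all real $\lambda$. The learner sees $x_t$, pulls an arm $I_t$ and observes $Y_t=Y_t^{I_t}$. The gaps, the top-arm regions and the regret are
$$\Delta_i=\max_jf_j-f_i,\qquad \mathcal X_i=\{x\in\mathcal X:\Delta_i(x)=0\},\qquad R_T=\sum_{t=1}^T\Delta_{I_t}(x_t).$$

Balls $B(x,r)$ are closed and Euclidean. The $\gamma$-Hölder norm of a map is the least number that bounds the operator norms of its derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constant of the last of them. Fix $\beta>1$, $\ell=\lceil\beta\rceil-1$, $\kappa\in[1,\beta]$, an integer $d\ge1$, and $A\ge1$.

**Assumption 1** (Smooth Mean Rewards). Each $f_i$ belongs to $\mathcal F$, the set of functions on $\mathbb R^D$ with $\beta$-Hölder norm at most $1$.

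**Assumption 2** (Manifold Support). For each $x\in\mathcal X$:

- $A^{-1}r^d\le\mu(B(x,r))\le Ar^d$ for $0<r\le1$.
- If $\kappa>1$, there are an orthogonal projection $\Pi_x$ of rank $d$ and a map $\varphi_x$ such that every $z\in\mathcal X\cap B(x,1/A)$ satisfies $z=x+u+\varphi_x(u)$, where $u=\Pi_x(z-x)$. The map $\varphi_x$ is defined on the ball of radius $1/A$ in the range of $\Pi_x$ and has $\kappa$-Hölder norm at most $A$.

For $\kappa=1$, only the masses of balls are constrained. The case $\kappa=2$ includes compact manifolds without boundary that have bounded volume and condition number, with a density bounded above and below (see Niyogi, Smale and Weinberger 2008; Aamari and Levrard 2019). This is the geometry considered by Guan and Jiang.

**Assumption 3** (Margin). For some $\alpha\in[0,d/\kappa]$, we have $\mu(0<\Delta_i\le v)\le Av^\alpha$ for all $i$ and all $v>0$.

**Assumption 4** (Regular Top-Arm Regions). For some $c_0\in(0,1]$, each $\mathcal X_i$ is *regular*. A set $Q\subset\mathcal X$ is regular if $\mu(Q\cap B(x,r))\ge c_0\,\mu(B(x,r))$ for all $x\in Q$ and $r>0$.

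When $d=D$ and $\kappa=\beta$, these assumptions are essentially those of Hu, Kallus and Mao, and $\alpha\le d/\kappa$ is the customary range $\alpha\beta\le d$. Throughout, $c$ and $C$ are positive constants that depend only on $D,d,\beta,\kappa,\alpha,A,c_0,K$. When Assumption 4 is not imposed, set $c_0=1$.

All of our rates come from one function.

**Definition 1** (Effective Number of Cells). For $\epsilon,\eta\in(0,1]$, let $\bar\eta=\max\{\eta,\epsilon^{d/\kappa}\}$ and
$$N(\epsilon,\eta)=\max\Big\{\epsilon^{-d/\beta},\ \big(\epsilon^d\,\bar\eta^{\,\beta-1}\big)^{-1/(\beta-1+\kappa)}\Big\}.$$

The function $N$ is nonincreasing in each argument. For $v\ge1$ it satisfies
$$N(\epsilon/v,\eta)\le v^dN(\epsilon,\eta),\qquad N(\epsilon,\eta/v)\le vN(\epsilon,\eta).\tag{1}$$
For $\alpha\le d/\kappa$, we have
$$N(\epsilon,\epsilon^\alpha)=\epsilon^{-d/s},\qquad s:=\min\Big\{\beta,\frac{d(\beta-1+\kappa)}{d+\alpha(\beta-1)}\Big\}.\tag{2}$$
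Moreover $s\alpha\le d$, with strict inequality if $\alpha<d/\kappa$.

We next define the estimator. Fix $L\ge1$ and a batch of observations $(x_t,I_t,Y_t)_{t\le n}$.

**Definition 2** (Weighted-Neighbor Estimate). For an arm $i$ and a context $x$, let
$$w_i(x)=\min_\lambda\Big\{\sup_{g\in\mathcal F}\Big|g(x)-\sum_{t:I_t=i}\lambda_tg(x_t)\Big|+\sqrt L\,\|\lambda\|_2\Big\}.$$
Let $\widehat f_i(x)=\sum_{t:I_t=i}\lambda_tY_t$, where $\lambda$ is the minimizer of least norm.

Taking $\lambda=0$ shows that $w_i\le1$. This construction and the following duality come from the theory of optimal linear estimation (Donoho 1994).

**Lemma 1** (Confidence Interval). We have
$$w_i(x)=\max\Big\{g(x):g\in\mathcal F,\ \sum_{t:I_t=i}g(x_t)^2\le L\Big\}.\tag{3}$$
If the arms in the batch are chosen without using its rewards, then for each $x$, the event $|\widehat f_i(x)-f_i(x)|>w_i(x)$ has probability at most $2e^{-L/2}$.

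*Proof.* The set $\mathcal F$ is convex and symmetric. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence of derivatives up to order $\ell$. The objective in Definition 2 is the maximum of $g(x)-\sum_t\lambda_t(g(x_t)-v_t)$ over $g\in\mathcal F$ and $\|v\|_2\le\sqrt L$. The minimax theorem lets us minimize over $\lambda$ first. This forces $v_t=g(x_t)$ and gives (3).

Given the contexts and arms, the bias is at most the first term of the objective. The noise $|\sum_t\lambda_t\xi^i_t|$ exceeds the second term with probability at most $2e^{-L/2}$. ∎

**Remark 1.** The estimate has a polynomial-time version. Replace $g$ by polynomials $P_z$ of degree at most $\ell$, one for each point $z$ among $x$ and the $x_t$. Impose $|\partial^\nu P_z(z)|\le1$ and $|\partial^\nu(P_z-P_{z'})(z)|\le|z-z'|^{\beta-|\nu|}$ for $|\nu|\le\ell$. Definition 2 then becomes a second-order cone program. The Taylor polynomials of every $g\in\mathcal F$ are feasible, so the interval stays valid. By Whitney's extension theorem (Stein 1970, Chapter VI), every feasible family comes from a function in $C\mathcal F$. By (3), the width grows by at most a factor $C$, and the results below change only in their constants.

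Let $n(E)$ count the contexts of the batch in a set $E$, and let $n_i(E)$ count those at which arm $i$ was pulled.

**Definition 3** (Balance and Coverage). The batch is *balanced* if
$$\tfrac12n\mu(E)-L\le n(E)\le2n\mu(E)+L$$
for every set $E=\{z\in B:|P(z)|\le v\}$, where $B$ is a ball, $P$ is a polynomial of degree at most $\ell$, and $v\ge0$. With $\theta=c_0/(4K)$, arm $i$ *covers* $x$ if
$$n_i(B(x,r))\ge\theta\,n(B(x,r))-2L\quad\text{for all }r>0.$$

Coverage says that arm $i$ was pulled at a fixed share of the $k$ nearest neighbors of $x$, for all $k$ well above $L$. It can be checked without knowing $d$.

**Lemma 2** (Sampling). There is $M_0=M_0(D,\beta)$ for which the following holds. Fix an arm $i$ and a regular set $Q$. Let $J_1,\dots,J_n$ be i.i.d. uniform on $[K]$ and independent of the contexts. Let $\delta\le1/2$ and $L\ge M_0\log(n/\delta)$. With probability at least $1-\delta$:

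- the batch is balanced;
- for any choice of arms such that $I_t=i$ whenever $x_t\in Q$ and $J_t=i$, arm $i$ covers every point of $Q$.

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (see Bousquet, Boucheron and Lugosi 2004). For a class of VC dimension $V$, they give the two inequalities defining balance, uniformly over the class and with probability $1-\delta$, once $L$ exceeds a universal multiple of $V\log(2n)+\log(1/\delta)$.

Apply them to the sets $E$ and to the sets $(B\cap Q)\times\{i\}$. Both classes have VC dimension bounded in terms of $D$ and $\beta$. For a ball $B$ centered in $Q$, we get
$$n_i(B)\ge\frac{n\mu(B\cap Q)}{2K}-L\ge\frac{c_0}{2K}\cdot\frac{n(B)-L}{2}-L\ge\theta n(B)-2L.\qquad∎$$

## Confidence Widths on Manifolds

**Theorem 1** (Tail of the Width). Suppose Assumption 2 holds. Let $(x_t,I_t)_{t\le n+1}$ be i.i.d. with $x_t\sim\mu$, and let the first $n$ pairs form the batch. If $\epsilon,\eta\in(0,1]$ and $n\ge CL\,N(\epsilon,\eta)/\epsilon^2$, then for each arm $i$,
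$$P\big(I_{n+1}=i,\ \text{the batch is balanced},\ i\text{ covers }x_{n+1},\ w_i(x_{n+1})>\epsilon\big)\le\eta.$$

**Remark 2.** The proof uses two scales. On a small ball, a function that is small on the data must be small at the center, unless it has a steep gradient. On a much larger ball, steep gradients are accounted for by a single Taylor polynomial. That polynomial has boundedly many coefficients, so it can spoil only a few of the contexts in the large ball.

We begin with the small scale.

**Lemma 3** (Local Bound). Under Assumption 2, there is $C_1$ for which the following holds. Suppose that the batch is balanced, arm $i$ covers $x\in\mathcal X$, $r\le1/A$, and $nr^d\ge C_1L$. Let $G\in\mathcal F$ satisfy $\sum_{t:I_t=i}G(x_t)^2\le2L$, and let $|\nabla G|\le b$ on $B(x,(1+A)r)$. Then
$$|G(x)|\le C_1\Big(\sqrt{\frac{L}{nr^d}}+r^\beta+br^\kappa\Big).$$

*Proof.* Write $B=B(x,r)$. For $C_1$ large, balance and coverage give $n_i(B)\ge c_1nr^d$, where $c_1=\theta/(4A)$. If $\kappa=1$, each of these points has $|G(x_t)|\ge|G(x)|-br$, and the claim follows.

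Now let $\kappa>1$, and assume $G(x)\ne0$. Let $\psi(u)$ be $x+u$ plus the Taylor polynomial of $\varphi_x$ at $0$ of degree $\lceil\kappa\rceil-1$. Then $\psi(0)=x$. For $z\in\mathcal X\cap B$ and $u=\Pi_x(z-x)$, we have $|z-\psi(u)|\le Ar^\kappa$. Hence $|G(z)-G(\psi(u))|\le Abr^\kappa$.

The polynomial $\psi$ has bounded coefficients, so $G\circ\psi$ has $\beta$-Hölder norm at most $C$ on the unit ball. Its Taylor polynomial $P$ of degree $\ell$ at $0$ therefore satisfies $P(0)=G(x)$ and
$$\big|G(z)-P(\Pi_x(z-x))\big|\le C(r^\beta+br^\kappa)\qquad(z\in\mathcal X\cap B).\tag{4}$$

We next show that few contexts make $P$ small. Let $B'$ be the ball of radius $r$ about $0$ in the range of $\Pi_x$. The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{B'}|P|\le\Big(\frac{4d\,\mathrm{vol}(B')}{\mathrm{vol}(E)}\Big)^{\ell}\sup_E|P|$$
for every measurable $E\subset B'$ of positive volume. Thus $\{u\in B':|P(u)|\le\tau|P(0)|\}$ has volume at most $C\tau^{1/\ell}r^d$.

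On $\mathcal X\cap B$, the map $z\mapsto\Pi_x(z-x)$ has a $(1+A)$-Lipschitz inverse. The image of $\mu|_B$ under this map gives every cube of side $v$ mass at most $Cv^d$, so it has density at most $C$. By balance, at most $C\tau^{1/\ell}nr^d+L$ contexts in $B$ satisfy $|P(\Pi_x(x_t-x))|\le\tau|G(x)|$. For a small constant $\tau$ and a large $C_1$, this number is at most $c_1nr^d/2$.

By (4), at least $c_1nr^d/2$ contexts with $I_t=i$ have
$$|G(x_t)|\ge\tau|G(x)|-C(r^\beta+br^\kappa).$$
The squares of these values sum to at most $2L$, which gives the bound. ∎

*Proof of Theorem 1.* Call an index $t\le n+1$ *bad* if the event in the theorem holds with $t$ in place of $n+1$ and the other $n$ pairs as the batch. By exchangeability, it is enough to show that every realization has at most $\eta n$ bad indices. Let
$$\mathcal K=\Big\{g\in\mathcal F:\sum_{t\le n+1:\,I_t=i}g(x_t)^2\le2L\Big\}.$$
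This set is convex, symmetric and compact. By (3), and because $|g|\le1\le L$, each bad index $t$ has some $g\in\mathcal K$ with $g(x_t)>\epsilon$.

Put $N=N(\epsilon,\eta)$, $\rho=N^{-1/d}$ and $r=c_2\rho$, where $c_2\le1/(1+A)$ is a constant. Let $p=\binom{D+\ell}{\ell}$. We have $r^\beta\le c_2\epsilon$ and $nr^d\ge Cc_2^dL/\epsilon^2$. Choose $c_2$ small, and then choose $C$ large. Lemma 3 then gives the following for every bad $t$ and every $G\in\mathcal K$:
$$|\nabla G|\le2^{\beta-1}\epsilon\rho^{-\kappa}\ \text{ on }B(x_t,\rho)\quad\Longrightarrow\quad|G(x_t)|\le\frac{\epsilon}{2(p+1)}.\tag{5}$$

If $\eta<\epsilon^{d/\kappa}$, then $\rho^\kappa=\epsilon$. Every $G\in\mathcal K$ satisfies the hypothesis of (5), so there are no bad indices.

Otherwise, let $h=\rho\eta^{-1/d}$. Definition 1 gives $\rho^{\beta-1+\kappa}\le\epsilon\eta^{(\beta-1)/d}$, and therefore
$$\rho\le h\le1,\qquad h^{\beta-1}\rho^\kappa\le\epsilon,\qquad h^{-d}=\eta N.\tag{6}$$
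By the lower bound on the masses of balls, $\mathcal X$ can be covered by at most $2^dAh^{-d}$ balls of radius $h$. Fix one of them, $B(z_0,h)$.

Let $Jg\in\mathbb R^p$ list the derivatives of $g$ at $z_0$ up to order $\ell$. The compact set $J\mathcal K$ spans a subspace of some dimension $p'\le p$. Choose $g_1,\dots,g_{p'}\in\mathcal K$ to maximize the absolute determinant of $Jg_1,\dots,Jg_{p'}$ in this subspace. By Cramer's rule, every $g\in\mathcal K$ satisfies $Jg=\sum_ka_kJg_k$ with all $|a_k|\le1$.

Take a bad index $t$ with $x_t\in B(z_0,h)$, and take $g\in\mathcal K$ with $g(x_t)>\epsilon$. The function
$$G=\frac{1}{p+1}\Big(g-\sum_ka_kg_k\Big)$$
belongs to $\mathcal K$ and has $JG=0$. Taylor's theorem gives $|\nabla G|\le(2h)^{\beta-1}$ on $B(z_0,2h)$, and this ball contains $B(x_t,\rho)$. By (6), the hypothesis of (5) holds. It follows that $\sum_k|g_k(x_t)|\ge\epsilon/2$, and hence
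$$\sum_kg_k(x_t)^2\ge\frac{\epsilon^2}{4p}.$$

The functions $g_k$ do not depend on $t$. Since they belong to $\mathcal K$, the left side sums to at most $2pL$ over the bad indices. The ball $B(z_0,h)$ thus contains at most $8p^2L/\epsilon^2$ of them. Over the whole cover, there are at most $2^{d+3}Ap^2\,\eta NL/\epsilon^2$ bad indices, which is at most $\eta n$ for $C$ large. ∎

## Top-Arm Identification

In both algorithms, $M$ is a sufficiently large constant that depends only on $D$, $\beta$ and $K$.

**Algorithm 1** (Uniform Sampling)

1. Parameters: $T$, $\eta$, $\beta$. Set $L=M\log(T/\eta)$.
2. In each of $T$ rounds, pull a uniformly random arm.
3. Return $\hat\pi(x)=\operatorname{argmax}_i\widehat f_i(x)$.

**Definition 4** ($(\epsilon,\eta)$-Correctness). A procedure that returns a policy $\hat\pi$ is $(\epsilon,\eta)$-correct if $P(\Delta_{\hat\pi(x)}(x)>\epsilon)\le\eta$. The probability is over the procedure and an independent context $x\sim\mu$.

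**Theorem 2** (Top-Arm Recovery). Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. Algorithm 1 is $(\epsilon,\eta)$-correct whenever
$$T\ge C\log(T/\eta)\,\frac{N(\epsilon,\eta)}{\epsilon^2}.$$

**Remark 3.** Theorem 4 shows that this is optimal up to the logarithm. Being right at a fixed share of the contexts costs $\epsilon^{-(2+d/\beta)}$ samples, whatever $\kappa$ is. Being right at nearly all of them costs $\epsilon^{-(2+d/\kappa)}$, whatever $\beta$ is. This is why a confidence width shared by all contexts cannot use smoothness beyond $\kappa$.

*Proof.* Apply Lemma 2 to each arm with $Q=\mathcal X$ and $\delta=\eta/(4K)$. Except with probability $\eta/4$, the batch is balanced and every arm covers $x$. By Lemma 1, all $K$ intervals at $x$ are valid except with probability $\eta/4$.

Now apply Theorem 1 with $(\epsilon/2,\eta/(2K^2))$, which (1) permits. The arm $I_{n+1}$ is uniform and independent of the rest, so removing the condition $I_{n+1}=i$ costs a factor $K$. Summing over arms, the probability that the batch is balanced and some covering arm has $w_i(x)>\epsilon/2$ is at most $\eta/2$.

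Outside these three events, every $\widehat f_i(x)$ is within $\epsilon/2$ of $f_i(x)$, so the chosen arm has gap at most $\epsilon$. ∎

## Regret Analysis for an Elimination Strategy

**Algorithm 2** (Weighted-Neighbor Elimination)

1. Parameters: $T\ge2$, $\beta$, $c_0$. Set $L=M\log T$ and $\mathcal A_0(x)=[K]$ for all $x$.
2. For epochs $m=0,1,\dots$ of $2^m$ rounds each, until round $T$:
   - In round $t$, draw $J_t$ uniformly from $[K]$. Pull $J_t$ if it belongs to $\mathcal A_m(x_t)$. Otherwise pull the first arm of $\mathcal A_m(x_t)$.
   - At the end of the epoch, use its rounds as the batch. Let $\mathcal A_{m+1}(x)$ consist of the arms $i\in\mathcal A_m(x)$ that cover $x$ and satisfy
   $$\widehat f_i(x)+w_i(x)\ge\max_j\big(\widehat f_j(x)-w_j(x)\big).$$
   If there are none, let $\mathcal A_{m+1}(x)=\mathcal A_m(x)$.

The sets $\mathcal A_m(x)$ are evaluated only at observed contexts. A round therefore needs $O(K\log T)$ of the programs in Remark 1.

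**Theorem 3** (Regret on Manifolds). Under Assumptions 1–4, Algorithm 2 satisfies
$$E[R_T]\le C\,T\Big(\frac{\log T}{T}\Big)^{\frac{s(1+\alpha)}{2s+d}},$$
with $s$ as in (2).

**Remark 4.** We have $s=\beta$ exactly when $\kappa\ge1+\alpha\beta(\beta-1)/d$. For example, take a surface of bounded condition number ($d=\kappa=2$), with $\alpha=1$ and $\beta=3$. The nearest-neighbor rate is $T^{1/2}$, and the Euclidean formula predicts $T^{1/4}$. Theorems 3 and 4 show that the minimax rate is $T^{1/3}$.

*Proof.* Let $\mathcal G$ be the event that both of the following hold:

- The conclusions of Lemma 2 hold in every completed epoch, for every arm $i$, with $Q=\mathcal X_i$.
- At every context $x_t$, all intervals computed from earlier epochs are valid.

Within an epoch, the arms do not depend on that epoch's rewards. Later contexts are independent of the epoch. Lemmas 1 and 2 and a union bound therefore give $P(\mathcal G^c)\le1/T$. The event $\mathcal G^c$ contributes at most $2$ to the expected regret.

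We claim that on $\mathcal G$, for every round $t$ in epoch $m$ or later, $\mathcal A_m(x_t)$ contains all top arms at $x_t$. This is clear for $m=0$. Suppose it holds for $m$. Then in epoch $m$, arm $i$ is pulled whenever the context lies in $\mathcal X_i$ and $J_t=i$. By Lemma 2, arm $i$ covers all of $\mathcal X_i$. At a later context in $\mathcal X_i$, it also passes the comparison of intervals, because they are valid. This proves the claim for $m+1$. It also shows that the rule for an empty set is never used at these contexts.

Now fix a round $t$ in epoch $m+1$, and put $n=2^m$. Using the batch of epoch $m$, define
$$W=\max\{w_i(x_t):i\in\mathcal A_m(x_t),\ i\text{ covers }x_t\},$$
with $W=0$ if there is no such arm. On $\mathcal G$, both $I_t$ and a top arm belong to $\mathcal A_{m+1}(x_t)$. Comparing their intervals gives $\Delta_{I_t}(x_t)\le4W$.

Let $\epsilon=(CL/n)^{s/(2s+d)}$, with $C$ from Theorem 1, and suppose $\epsilon\le1$. By (2), $n=CL\,N(\epsilon,\epsilon^\alpha)/\epsilon^2$. By (1) and monotonicity, the hypothesis of Theorem 1 also holds for $(2^j\epsilon,4^{-j}\epsilon^\alpha)$, for every $j\ge0$ with $2^j\epsilon\le1$.

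Condition on the history before epoch $m$. The context–arm pairs of that epoch are then i.i.d. Give $x_t$ a fictitious arm drawn by the same rule, and use this as the $(n+1)$-st pair. Each arm of $\mathcal A_m(x_t)$ is drawn with probability at least $1/K$. Theorem 1 and a sum over arms give
$$P(\mathcal G,\ W>2^j\epsilon)\le K^24^{-j}\epsilon^\alpha.$$
This also holds when $2^j\epsilon>1$, since $W\le1$. Assumption 3 now yields
$$E\big[\Delta_{I_t}(x_t)1_{\mathcal G}\big]\le4\epsilon\cdot KA(4\epsilon)^\alpha+\sum_{j\ge0}4\cdot2^{j+1}\epsilon\cdot K^24^{-j}\epsilon^\alpha\le C\epsilon^{1+\alpha}.$$
The same bound is trivial when $\epsilon>1$.

Epoch $m+1$ thus contributes at most $Cn(L/n)^{s(1+\alpha)/(2s+d)}$. Because $s\alpha\le d$, the exponent is less than $1$, so these bounds grow geometrically in $m$. Summing over $2^m\le T$ and adding the first round completes the proof. ∎

## Lower Bounds

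**Theorem 4** (Optimality). Let $D\ge d+1$. Let $A$ be sufficiently large and $c_0$ sufficiently small, in terms of $d,\beta,\kappa,\alpha$. The following statements hold even if the learner is told $\mu$.

(a) For $\epsilon,\eta\le c$, a $T$-round procedure that is $(\epsilon,\eta)$-correct on every instance satisfying Assumptions 1 and 2 must have $T\ge cN(\epsilon,\eta)/\epsilon^2$.

(b) For every $T$ and every algorithm, some instance satisfying Assumptions 1–4 has
$$E[R_T]\ge c\,T^{1-\frac{s(1+\alpha)}{2s+d}}.$$

(c) If $\alpha<d/\kappa$, one fixed $\mu$ serves in (b) for all $T\ge2$, at the cost of a factor $(\log T)^{-C}$.

**Remark 5.** One normal direction is enough to cause the slower rate. By (c), the effect does not depend on changing the manifold with the horizon.

All three parts use the same construction.

**Lemma 4** (Hard Instances). Under the conditions of Theorem 4, there are constants $c_3,c_4,c_5\in(0,1/2]$ for which the following holds. Let $\epsilon\in(0,1]$ and $\eta\in[\epsilon^{d/\kappa},1]$. There is a finite family of instances with a common $\mu$, satisfying Assumptions 1, 2 and 4, such that:

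(i) All gaps lie in $\{0,c_3\epsilon\}$, and they vanish outside a set of mass at most $C\eta$.

(ii) Suppose a learner plays at most $c_5N(\epsilon,\eta)/\epsilon^2$ rounds and then chooses an arm at a new context. Averaged over the family, that arm has a positive gap with probability at least $c_4\eta$.

The constants in this lemma depend only on $d,\beta,\kappa$.

*Proof.* Write points as $(u,v)\in\mathbb R^d\times\mathbb R$. Any further coordinates are zero on the support and are ignored by the rewards.

*The support.* Take balls $B(u_j,4r_j)\subset[0,1]^d$ with disjoint interiors. Let $U_0$ be the cube with the open balls of radius $2r_j$ about the $u_j$ removed. We call these balls *holes*. Let $U$ be the union of $U_0$ and the balls $B(u_j,r_j)$, which we call *plateaus*.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Let
$$H(u)=\sum_jr_j^\kappa\,\phi\Big(\frac{u-u_j}{r_j}\Big).$$
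The summands have disjoint supports, so $H$ has $\kappa$-Hölder norm at most $C$. Let $\mu$ be the law of $(u,H(u))$ for $u$ uniform on $U$.

Let $E$ be the union of $U_0$ and any collection of plateaus. We claim that
$$\mathrm{vol}(E\cap B(u,\varrho))\ge c\varrho^d\qquad(u\in E,\ 0<\varrho\le1).\tag{7}$$
First let $u\in U_0$. Each hole is surrounded by the shell $\{2r_j\le|\cdot-u_j|\le4r_j\}\subset U_0$, whose volume is at least that of the hole. Consider the holes that meet $B(u,\varrho/4)$.

- If one of them has $r_j\ge\varrho/8$, then $u$ lies in its shell, and that shell alone gives (7).
- Otherwise all their shells lie in $B(u,\varrho)$. Then $U_0\cap B(u,\varrho)$ has at least half the volume of $[0,1]^d\cap B(u,\varrho/4)$.

Next let $u$ lie in plateau $j$. For $\varrho\le4r_j$, the plateau gives (7). For larger $\varrho$, the ball $B(u,\varrho)$ contains a ball of radius $\varrho/2$ centered in $U_0$. This proves (7).

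The graph map is bi-Lipschitz and $\mathrm{vol}(U)\ge1/2$. Hence Assumption 2 holds, and the graph over each such $E$ is regular.

*The rewards.* Divide the cube into $q^d$ cells of side $h=1/q$. Let the $u_j$ be their centers, and give all $r_j$ a common value $r\le h/8$. Arm $1$ has mean $f_\sigma$, indexed by signs $\sigma_j\in\{-1,1\}$. All other arms have mean $0$. Rewards take the values $\pm1$. Put $N=N(\epsilon,\eta)$ and $\rho=N^{-1/d}$.

Suppose first that the second term in Definition 1 is the larger one. Then $h_0=\rho\eta^{-1/d}$ lies in $[\rho,1]$, and $h_0^{\beta-1}\rho^\kappa=\epsilon$. Take $q=\lceil1/h_0\rceil$ and $r=\rho/16$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Define
$$f_\sigma(u,v)=c\,h^{\beta}\sum_{j}\sigma_j\,\phi\Big(\frac{4(u-u_j)}h\Big)\,\frac vh\,\chi\Big(\frac vh\Big).\tag{8}$$
This function vanishes over $U_0$, where $v=0$. Over plateau $j$ it equals $c\,\sigma_jh^{\beta-1}r^\kappa$, which has order $\epsilon$. The total mass of the plateaus has order $(r/h)^d$, and hence order $\eta$.

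Suppose instead that $N=\epsilon^{-d/\beta}$. Comparing the two terms in Definition 1 gives
$$\eta\ge\epsilon^{\frac{d(\kappa-1)}{\beta(\beta-1)}}\ge\epsilon^{d/\beta}=1/N.$$
Take $q=\lceil1/\rho\rceil$ and $r=h/8$. Define
$$f_\sigma(u,v)=c\,r^\beta\sum_{j\le\lceil\eta q^d\rceil}\sigma_j\,\phi\Big(\frac{u-u_j}r\Big).$$
This has order $\epsilon$ over the plateaus used and vanishes on the rest of the support. Since $\eta q^d\ge1$, the plateaus used again have total mass of order $\eta$.

In both cases, the derivatives of order $k\le\ell+1$ are at most a constant times $c\,h^{\beta-k}$. Since $\min\{h^{\beta-\ell},h^{\beta-\ell-1}\varrho\}\le\varrho^{\beta-\ell}$ for all $\varrho>0$, we have $f_\sigma\in\mathcal F$ for small $c$. Scale $f_\sigma$ down so that its values over the plateaus used are exactly $\pm a$, where $a=c_3\epsilon$. Each top-arm region is the graph over a set $E$ as in (7). This gives Assumption 4 and (i).

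*Testing.* We use Assouad's argument. Each plateau has mass at most $C/N$. Flipping $\sigma_j$ changes the rewards only over plateau $j$, where one observation has Kullback–Leibler divergence at most $4a^2$. By the chain rule, the two laws of a history of at most $c_5N/\epsilon^2$ rounds have divergence at most $Cc_5$. Choose $c_5$ so that this is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

At a new context over plateau $j$, the decision whether to pull arm $1$ is a test of $\sigma_j$. Its average error probability is therefore at least $1/4$, and an error has gap $a$. Summing over the plateaus used gives (ii). ∎

*Proof of Theorem 4.* For (a), apply Lemma 4 with $\epsilon'=2\epsilon/c_3$ and $\eta'=\max\{2\eta/c_4,(\epsilon')^{d/\kappa}\}$. A procedure with $T\le c_5N(\epsilon',\eta')/(\epsilon')^2$ has gap $2\epsilon$ with probability at least $2\eta$ on some instance. By Definition 1 and (1), $N(\epsilon',\eta')\ge cN(\epsilon,\eta)$.

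For (b), choose $\epsilon$ so that $T=c_5\epsilon^{-(2+d/s)}$, and let $\eta=\epsilon^\alpha$. Part (i) gives Assumption 3 when $A\ge Cc_3^{-\alpha}$. By (2), part (ii) applies in every round. The average regret over the family is at least $c_3c_4T\epsilon^{1+\alpha}$.

For (c), let $\epsilon_k=2^{-k}$ and $b_k=1/(2k^2)$ for $k\ge1$. Take the construction for $(\epsilon_k,\epsilon_k^\alpha)$ and multiply its $h$ and $r$ by $b_k$, so that it fits in a cube of side $b_k$. Since $\sum_kb_k<1$, these cubes can be placed disjointly in $[0,1]^d$. Define one $\mu$ from all of their balls. The verification of the support in Lemma 4 covers this case.

The $k$-th family of rewards vanishes outside the $k$-th cube. As $\beta-1+\kappa\le2\beta$, its gap can be taken to be $a_k=c_3b_k^{2\beta}\epsilon_k$. The number $m_k$ of plateaus it uses has order $\epsilon_k^{\alpha-d/s}$, which grows exponentially in $k$ because $s\alpha<d$.

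Keep $\lceil b_k^{2\alpha\beta}m_k\rceil$ of these plateaus, and set the other $\sigma_j$ to zero. The mass kept is at most $Ca_k^\alpha$, so Assumption 3 holds. It is also at least $c\,b_k^{2\alpha\beta+d}\epsilon_k^\alpha$.

Given $T$, use the least $k$ with $T\le c_5\epsilon_k^{-(2+d/s)}$. The divergence bound still holds, and $k\le C\log T$. The testing argument gives (b) up to a power of $\log T$. ∎

**Remark 6.** When $s<\beta$ and $\alpha\le1/\kappa$, part (b) holds without removing anything from the cube. In $H$, use $(1-|u|^2/4)_+^\kappa$ in place of $\phi$, and let $u$ be uniform on the whole cube. The rewards (8) then satisfy $\mu(0<|f_\sigma|\le v)\le C\eta(v/a)^{1/\kappa}\le Cv^\alpha$ for $v\le a$. The rest of the proof is the same, with each filled hole in the role of a plateau.

## Classification

The same rate governs learning from labeled examples. Let $(x_t,Y_t)_{t\le n}$ be i.i.d., with $n\ge2$, $Y_t\in\{-1,1\}$ and $E[Y_t\mid x_t]=f(x_t)$.

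**Theorem 5** (Fast Rates on Manifolds). Suppose that $f\in\mathcal F$, that Assumption 2 holds, and that $\mu(0<|f|\le v)\le Av^\alpha$ for all $v>0$, with $\alpha\le d/\kappa$. With $L=M\log n$, the classifier $\operatorname{sign}\widehat f$ has expected excess risk at most
$$C\Big(\frac{\log n}{n}\Big)^{\frac{s(1+\alpha)}{2s+d}}.$$
If $D\ge d+1$ and $A$ is sufficiently large, every learning rule has expected excess risk at least $c\,n^{-s(1+\alpha)/(2s+d)}$ on some such instance.

*Proof.* Treat all observations as pulls of one arm, which then covers every point. The excess risk is the expectation of $|f(x)|$ over the event that the predicted sign is wrong. Except with probability $1/n$, the batch is balanced and the interval at $x$ is valid. In that case a wrong sign implies $|f(x)|\le w(x)$. The sum over $j$ in the proof of Theorem 3 gives the upper bound.

For the lower bound, apply Lemma 4 with $n=c_5\epsilon^{-(2+d/s)}$ and $\eta=\epsilon^\alpha$. A learning rule is a learner that pulls arm $1$ for $n$ rounds, and then chooses arm $1$ exactly when it predicts $+1$. ∎

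## Related Works

Nonparametric contextual bandits go back to Yang and Zhu (2002). Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) found the optimal regret under a margin condition for $\beta\le1$ and full-dimensional contexts.

Nearest-neighbor regression adapts to intrinsic dimension (Kpotufe 2011), also in the uniform norm (Jiang 2019). Guan and Jiang (2018) brought the uniform bounds to bandits, and their approach is our starting point. Reeve, Mellor and Brown (2018) obtained optimal regret on manifolds under a margin condition, with a context-dependent number of neighbors. Both works treat Lipschitz rewards. Under our assumptions, Theorem 3 has a strictly better exponent than the Lipschitz rate unless $\kappa=1$ and $\alpha=d$. In that case Theorem 4 shows that no improvement is possible.

The closest work for $\beta>1$ is that of Hu, Kallus and Mao (2022). Assumption 4 is an intrinsic form of their regularity condition, which they show cannot be dropped. The use of epochs and the removal of an arm where its data are too sparse also come from their algorithm. Their local polynomial estimates rely on a full-dimensional density. For $d=D$ and $\kappa=\beta$, Theorem 3 recovers their exponent. Gur, Momeni and Wager (2022) study unknown smoothness. Ma and Cai (2025) reduce the dimension through single-index rewards, which is a restriction on the functions and not on the support.

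For regression with higher smoothness, intrinsic-dimension rates were obtained by Bickel and Li (2007) on smooth manifolds. Later work treats manifolds and sets of low box-counting dimension with neural networks, kernel methods and Gaussian processes (Nakada and Imaizumi 2020; Hamm and Steinwart 2021; Jiao et al. 2023; Tang et al. 2024). Reductions from bandits to squared-loss regression (Foster and Rakhlin 2020) turn such rates into the margin-free exponent, which is our case $\alpha=0$. In that case $\kappa$ plays no role.

The Euclidean fast rate for classification is due to Audibert and Tsybakov (2007), and the second family in Lemma 4 follows their construction. Theorem 5 identifies when their rate carries over to a manifold.

Confidence intervals of the kind in Definition 2 were developed by Donoho (1994) and Armstrong and Kolesár (2018). The maximal-determinant basis in Theorem 1 is Auerbach's, known in learning theory as a barycentric spanner (Awerbuch and Kleinberg 2008). Convex sets of Taylor polynomials consistent with data are central to Fefferman's (2005) work on Whitney extension. To our knowledge, the tail bound in Theorem 1, the lower bound built on (8), and the exponent $s$ are new.

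## Conclusion

Up to logarithmic factors, smooth contextual bandits on an unknown manifold have minimax regret $T^{1-s(1+\alpha)/(2s+d)}$ throughout the range $0\le\alpha\le d/\kappa$. The effective smoothness $s$ equals the smoothness of the rewards at $\alpha=0$, and falls to the smoothness of the manifold at $\alpha=d/\kappa$. One confidence interval, computed without estimating the manifold, attains this rate and the optimal rates for top-arm identification and classification. Our constants depend on the ambient dimension, and Algorithm 2 needs $\beta$ and $c_0$. We have not determined the exact logarithmic factors or the rate for $\alpha>d/\kappa$.
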